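# A short proof of strong convergence for a viscosity forward-backward method in uniformly convex and 2-uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Okeke, Ogbuisi and Mewomo stated a strong convergence theorem for a viscosity forward-backward method with a Meir-Keeler contraction and finitely many pairs of accretive operators, in a uniformly convex and 2-uniformly smooth Banach space. Their argument uses two unstated bounds on the parameters, and we show that the statement is false if either is omitted. With these bounds included, we give a short proof, which needs neither weak continuity of the duality mapping nor conditions on successive differences of the parameters. We average one inequality with weights determined by the step sizes and minimize the averaged squared distance to the iterates. This yields the limit, its variational inequality and strong convergence together, without an implicit approximating path. We also correct the formula expressing the limit through a sunny nonexpansive retraction.

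*2020 Mathematics Subject Classification.* 47H06; 47H09; 47J25.

*Key words and phrases.* Accretive operator; forward-backward method; Meir-Keeler contraction; weighted mean.

## 1. Introduction

Throughout, $E$ is a real, smooth, uniformly convex Banach space and $C\subseteq E$ is nonempty, closed and convex. The normalized duality mapping $j:E\to E^*$ is determined by $\langle x,jx\rangle=\|x\|^2=\|jx\|^2$. We assume that, for some constant $c$,

$$\|x\|^2+2\langle h,jx\rangle\le\|x+h\|^2\le\|x\|^2+2\langle h,jx\rangle+c\|h\|^2,\qquad x,h\in E. \tag{1}$$

The first inequality always holds. The second expresses 2-uniform smoothness. It is supplied by the standing assumption at the end of Section 2 of [7], with the same constant $c$.

We use the following terminology.

(i) A mapping $f:C\to E$ is *nonexpansive* if it is 1-Lipschitz. It is a *Meir-Keeler contraction* [6] if for every $\epsilon>0$ there is $\delta>0$ such that $\|x-y\|<\epsilon+\delta$ implies $\|f(x)-f(y)\|<\epsilon$. Taking $\epsilon=\|x-y\|$ shows that such a mapping is nonexpansive.

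(ii) A set-valued operator $A$ is *accretive* if $\langle u-v,j(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. In that case $\|x-y\|\le\|x-y+r(u-v)\|$ for $r>0$. It is *m-accretive* if, in addition, $I+rA$ is onto for all $r>0$. Its resolvents $J_r^A=(I+rA)^{-1}:E\to D(A)$ are then nonexpansive.

(iii) A mapping $B:C\to E$ is *$\kappa$-inverse strongly accretive*, where $\kappa>0$, if $\langle Bx-By,j(x-y)\rangle\ge\kappa\|Bx-By\|^2$ on $C$. Such a mapping is Lipschitz.

(iv) A bounded linear operator $M$ from a linear subspace of $E$ into $E$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Mx,jx\rangle\ge\bar\gamma\|x\|^2$ on that subspace.

(v) A retraction $Q$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ whenever $t\ge0$ and the left side is defined.

Given m-accretive operators $A_i$ and inverse strongly accretive mappings $B_i$, the problem is to find a point of

$$F=\bigcap_{i=1}^N(A_i+B_i)^{-1}0. \tag{2}$$

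For one pair of operators, the basic method is the forward-backward iteration $x_{n+1}=J^A_{r_n}(I-r_nB)x_n$ of Lions and Mercier [3] and Passty [8]. Strongly convergent variants in Banach spaces were studied by López, Martín-Márquez, Wang and Xu [4], by Qin, Cho and Wang [9], and, for finite families, by Wei and Duan [15].

In 2019, Okeke, Ogbuisi and Mewomo [7] considered the scheme

$$\begin{cases}y_n=\beta_nx_n+(1-\beta_n)\Big[a_0x_n+\sum_{i=1}^Na_iJ^{A_i}_{r_{n,i}}(I-r_{n,i}B_i)x_n\Big],\\[2pt] x_{n+1}=\alpha_n\eta f(x_n)+\gamma_nx_n+\big((1-\gamma_n)I-\alpha_nM\big)y_n,\end{cases} \tag{3}$$

with $f$ a Meir-Keeler contraction and $M$ strongly positive. Their Theorem 3.3 asserts strong convergence to the solution $p\in F$ of

$$\langle(M-\eta f)p,\,j(p-z)\rangle\le0\qquad\text{for all }z\in F. \tag{4}$$

Their proof first establishes convergence of an implicit path. It then obtains asymptotic regularity from Suzuki's lemma [12], applies demiclosedness, and ends with a case distinction and Xu's recursion lemma [17].

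That statement needs correction. Formulas (22) and (37) of [7] use the bounds $\inf r_{n,i}>0$ and $\limsup\beta_n<1$, which are not among the hypotheses. Example 3.1 below shows that the assertion fails if either is omitted. It also shows that the accompanying formula $p=Qf(p)$, where $Q$ is the sunny nonexpansive retraction onto $F$, is wrong in general.

The simplest earlier approach we know to theorems of this type is that of Aoyama and Toyoda [1]. They treat Halpern and viscosity iterations without the operator $M$, in a wider class of spaces. They avoid conditions on differences of parameters by using Maingé's subsequence lemma [5]. Their proof still needs Reich's theorem on the implicit path [11], a lemma transferring information from the path to the iterates, and Suzuki's comparison [13] of viscosity and Halpern iterations.

Our purpose is to prove the corrected theorem directly. The device of minimizing a generalized limit of squared distances comes from the proofs of Reich's theorem; see [11] and Takahashi and Ueda [14]. We apply it to the iterates themselves, using a mean built from the recursion in Xu's lemma. For this mean, an averaged estimate also controls the iterates, so no path is needed. We have not found this combination in the literature. Theorem 3.2 is the main result, Corollary 3.3 is the corrected theorem of [7], and Section 4 treats the retraction formula.

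## 2. Preliminaries

Apart from textbook facts, the convergence proof quotes only the following standard form of uniform convexity.

**Lemma 2.1.** (see [16, Theorem 2]) *For every $R>0$ there is a strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*

$$\Big\|\frac{u+v}2\Big\|^2\le\frac{\|u\|^2+\|v\|^2}2-g(\|u-v\|)\qquad\text{whenever }\|u\|,\|v\|\le R.$$

The next two lemmas are also known. We include their proofs.

**Lemma 2.2.** *The mapping $j$ is Lipschitz.*

*Proof.* Three applications of (1) give

$$\|y\|^2+2\langle h,jy\rangle\le\|y+h\|^2\le\|y\|^2+2\langle h,jx\rangle+c\|y-x+h\|^2.$$

Taking the supremum over $\|h\|=\|y-x\|$ yields $\|jy-jx\|\le2c\|y-x\|$. □

**Lemma 2.3.** (see [4]) *Let $A$ be m-accretive with $D(A)\subseteq C$, let $B:C\to E$ be $\kappa$-inverse strongly accretive, and put $T_r=J_r^A(I-rB)$. If $0<s\le r\le2\kappa/c$, then $T_r:C\to C$ is nonexpansive, its fixed point set is $(A+B)^{-1}0$, and*

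$$\|x-T_sx\|\le2\|x-T_rx\|,\qquad x\in C.$$

*Proof.* Nonexpansiveness follows from (1), which gives

$$\|(I-rB)x-(I-rB)y\|^2\le\|x-y\|^2-r(2\kappa-cr)\|Bx-By\|^2.$$

The equation $T_rx=x$ means $-Bx\in Ax$. Finally, put $u=x-T_rx$ and $v=x-T_sx$. Then $u/r-Bx\in AT_rx$ and $v/s-Bx\in AT_sx$. By accretivity,

$$\|u-v\|\le\|u-v+s(v/s-u/r)\|=(1-s/r)\|u\|,$$

so $\|v\|\le2\|u\|$. □

## 3. Main result

A *mean* will be a positive linear functional $L$ on the bounded real sequences that agrees with the limit on convergent sequences. We write $L(s_n)$ for its value at $\{s_n\}$.

**Lemma 3.1.** *Let $t_n\ge0$, $t_n\to0$ and $\sum t_n=\infty$, and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. There is a mean $L$ such that*

$$\lim_{\mathcal U}u_n+L(v_n)\le L(u_n)$$

*whenever $\{u_n\}$ and $\{v_n\}$ are bounded and $u_{n+1}\le u_n-t_nv_n$ for all large $n$.*

*Proof.* Changing finitely many terms, we may assume $t_n\le1$. For a bounded sequence $s$, define

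$$m_1(s)=s_1,\qquad m_{n+1}(s)=(1-t_n)m_n(s)+t_ns_n,\qquad L(s_n)=\lim_{\mathcal U}m_n(s).$$

Each $m_n(s)$ is a convex combination of terms of $s$, with weights independent of $s$. The weight of any fixed term tends to zero, because $\prod_{n\ge k}(1-t_n)=0$ for every $k$. Thus $L$ is a mean.

The numbers $e_n=u_n-m_n(u-v)$ satisfy $e_{n+1}\le(1-t_n)e_n$ for large $n$. Hence $\limsup e_n\le0$, and we take the limit along $\mathcal U$. □

**Theorem 3.2.** *Let $E$ be a real, smooth, uniformly convex Banach space satisfying (1), and let $C\subseteq E$ be nonempty, closed and convex. For $i=1,\dots,N$, let $A_i$ be m-accretive with $D(A_i)\subseteq C$ and let $B_i:C\to E$ be $\kappa_i$-inverse strongly accretive. Assume that the set $F$ in (2) is nonempty.*

*Let $f:C\to E$ be nonexpansive, let $M$ be a strongly positive bounded linear operator with coefficient $\bar\gamma$ on a linear subspace containing $C$, and let $0\le\eta<\bar\gamma$. Let $a_0,\dots,a_N>0$ have sum $1$. Suppose that $\alpha_n\in(0,1)$, $\beta_n,\gamma_n\in[0,1)$, and*

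(a) *$\sum\alpha_n=\infty$ and $\alpha_n/\lambda_n\to0$, where $\lambda_n=(1-\beta_n)(1-\gamma_n)$;*

(b) *there is $b>0$ such that $b\le r_{n,i}\le2\kappa_i/c$ for all $n$ and $i$.*

*Let $\{x_n\}$ be a sequence in $C$ satisfying (3). Then (4) has a unique solution $p\in F$, and $x_n\to p$ strongly.*

The requirement $x_n\in C$ only says that (3) is defined. It is automatic when $C=E$.

*Proof.* Put $G=M-\eta f$ and $\mu=\bar\gamma-\eta>0$. Then $G$ is Lipschitz on $C$ and

$$\langle Gx-Gy,j(x-y)\rangle\ge\mu\|x-y\|^2. \tag{5}$$

If $p,q\in F$ both solve (4), adding their inequalities gives $\mu\|p-q\|^2\le0$. So (4) has at most one solution.

Write

$$T_{i,r}=J_r^{A_i}(I-rB_i),\qquad d_n=\max_i\|x_n-T_{i,r_{n,i}}x_n\|,\qquad w_n=\gamma_nx_n+(1-\gamma_n)y_n.$$

Both $y_n$ and $w_n$ lie within $d_n$ of $x_n$, and (3) reads

$$x_{n+1}=w_n-\alpha_nh_n,\qquad h_n=Gx_n+M(y_n-x_n). \tag{6}$$

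**Step 1. Boundedness.** Fix $z\in F$ and $\theta\in(\eta,\bar\gamma)$. By (1), for small $t>0$,

$$\|I-tM\|\le(1-2t\bar\gamma+ct^2\|M\|^2)^{1/2}\le1-t\theta.$$

We use this with $t=\alpha_n/(1-\gamma_n)\to0$ in the identity

$$x_{n+1}-z=\gamma_n(x_n-z)+\big((1-\gamma_n)I-\alpha_nM\big)(y_n-z)+\alpha_n\eta\big(f(x_n)-f(z)\big)-\alpha_nGz.$$

Since $\|y_n-z\|\le\|x_n-z\|$ by Lemma 2.3, for large $n$ we get

$$\|x_{n+1}-z\|\le\big(1-(\theta-\eta)\alpha_n\big)\|x_n-z\|+\alpha_n\|Gz\|\le\max\Big\{\|x_n-z\|,\frac{\|Gz\|}{\theta-\eta}\Big\}.$$

Thus $\{x_n\}$ is bounded, and so are $\{d_n\}$, $\{w_n\}$ and $\{h_n\}$.

**Step 2. The averaged inequality.** Fix a free ultrafilter $\mathcal U$, take the mean $L$ of Lemma 3.1 for $t_n=\mu\alpha_n$, and set

$$\varphi(y)=L(\|x_n-y\|^2),\qquad y\in E.$$

Let $z\in F$. The point $w_n$ is a convex combination of $x_n$ and the points $T_{i,r_{n,i}}x_n$. All of these lie within $\|x_n-z\|$ of $z$, and each has weight at least $a\lambda_n$, where $a=\min_{0\le i\le N}a_i$. Regroup the combination so that the midpoint of $x_n$ and a point realizing $d_n$ has weight $2a\lambda_n$. Lemma 2.1 gives

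$$\|w_n-z\|^2\le\|x_n-z\|^2-2a\lambda_ng(d_n).$$

Now apply (1) to (6). By Lemma 2.2, $\langle h_n,j(w_n-z)\rangle$ differs from $\langle Gx_n,j(x_n-z)\rangle$ by $O(d_n)$. Hence, for some constant $K$,

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2a\lambda_ng(d_n)-2\alpha_n\langle Gx_n,j(x_n-z)\rangle+K\alpha_n(d_n+\alpha_n). \tag{7}$$

For each $\Lambda>0$, condition (a) gives $2a\lambda_n\ge\Lambda\alpha_n$ for large $n$. Lemma 3.1, with $u_n=\mu\|x_n-z\|^2$, therefore turns (7) into

$$\mu\lim_{\mathcal U}\|x_n-z\|^2+2L\big(\langle Gx_n,j(x_n-z)\rangle\big)+\Lambda L(g(d_n))\le\mu\varphi(z)+KL(d_n).$$

As $\Lambda$ is arbitrary, $L(g(d_n))=0$. For every $\epsilon>0$ we have $d_n\le\epsilon+(\sup_kd_k)\,g(d_n)/g(\epsilon)$, so $L(d_n)=0$. We are left with

$$\mu\lim_{\mathcal U}\|x_n-z\|^2+2L\big(\langle Gx_n,j(x_n-z)\rangle\big)\le\mu\varphi(z),\qquad z\in F. \tag{8}$$

**Step 3. The minimizer of $\varphi$.** The function $\varphi$ is continuous and coercive, and it is strictly convex by Lemma 2.1. Since $E$ is reflexive, $\varphi$ has a unique minimizer $p$ on $C$. By Lemma 2.3,

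$$\|x_n-T_{i,b}p\|\le2d_n+\|x_n-p\|.$$

Squaring and using $L(d_n)=0$ gives $\varphi(T_{i,b}p)\le\varphi(p)$. Thus $T_{i,b}p=p$ for every $i$, that is, $p\in F$.

In fact $p$ minimizes $\varphi$ on all of $E$. For $y\in E$ and $0<s\le b$, the point $J_s^{A_1}y$ lies in $C$, and comparing it with $T_{1,s}x_n$ gives

$$\|x_n-J_s^{A_1}y\|\le2d_n+\|x_n-y\|+s\|B_1x_n\|.$$

So $\varphi(p)\le\varphi(J_s^{A_1}y)\le\varphi(y)+O(s)$, and we let $s\to0$.

**Step 4. Convergence.** By minimality and (1), for $t>0$,

$$0\le\varphi(p-tGp)-\varphi(p)\le2tL\big(\langle Gp,j(x_n-p)\rangle\big)+ct^2\|Gp\|^2.$$

Hence $L(\langle Gp,j(x_n-p)\rangle)\ge0$, and (5) gives $L(\langle Gx_n,j(x_n-p)\rangle)\ge\mu\varphi(p)$. Taking $z=p$ in (8), we obtain

$$\lim_{\mathcal U}\|x_n-p\|^2+\varphi(p)\le0.$$

Thus $x_n\to p$ in norm along $\mathcal U$, and $L(\|x_n-p\|)\le\varphi(p)^{1/2}=0$.

The functions $x\mapsto\|x-z\|^2$ and $x\mapsto\langle Gx,j(x-z)\rangle$ are Lipschitz on bounded subsets of $C$. We may therefore replace $x_n$ by $p$ throughout (8):

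$$\mu\|p-z\|^2+2\langle Gp,j(p-z)\rangle\le\mu\|p-z\|^2,\qquad z\in F.$$

This is (4). By uniqueness, $p$ does not depend on $\mathcal U$. So $\{x_n\}$ converges in norm to $p$ along every free ultrafilter, which means that $x_n\to p$. □

**Remark 3.1.** The proof compares with the earlier ones as follows.

(i) Both [7] and [1] identify the limit through an implicit path and then transfer an inequality from the path to the iterates. Here the minimization that underlies Reich's theorem is carried out once, on the iterates. The path and the transfer both disappear.

(ii) We do not first prove $x_{n+1}-x_n\to0$ or $d_n\to0$. The weaker fact $L(d_n)=0$ suffices, and it comes from the same inequality (7) as the convergence. This removes Suzuki's lemma and the estimates of successive differences in [7], as well as the subsequence selection in [1].

(iii) Demiclosedness, weak continuity of $j$ and a description of the fixed points of a convex combination are not used.

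(iv) No separate viscosity argument is needed. Since $\eta<\bar\gamma$, inequality (5) holds for every nonexpansive $f$, so the Meir-Keeler case distinctions of [7] can be dropped.

We now recover [7, Theorem 3.3], with the two bounds used in its proof made explicit.

**Corollary 3.3.** *Let $E$, $C$, $A_i$, $B_i$, $M$ and $a_i$ be as in Theorem 3.2, with $F\ne\emptyset$. Let $f:C\to C$ be a Meir-Keeler contraction, let $0\le\eta<\bar\gamma/2$, and let $\alpha_n,\beta_n,\gamma_n\in(0,1)$. Assume the conditions of [7]:*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$0<r_{n,i}<2\kappa_i/c$ and $\sum_n|r_{n+1,i}-r_{n,i}|<\infty$ for each $i$;*

(iii) *$\beta_{n+1}-\beta_n\to0$;*

(iv) *$0<\liminf\gamma_n\le\limsup\gamma_n<1$.*

*Assume also that $\inf_{n,i}r_{n,i}>0$ and $\limsup\beta_n<1$. Then every sequence in $C$ satisfying (3) converges strongly to the unique solution $p\in F$ of (4).*

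*Proof.* The mapping $f$ is nonexpansive and $\liminf\lambda_n>0$, so Theorem 3.2 applies. □

The summability in (ii), condition (iii) and the lower bound in (iv) are not used. Neither is the hypothesis of [7] that $j$ is weakly sequentially continuous at zero.

**Example 3.1.** Let $E=C=\mathbb R$, $c=2$, $N=1$, $A_1=0$, $M=I$, $\bar\gamma=1$, $f\equiv4$ and $\eta=1/4$. Take $a_0=a_1=\gamma_n=1/2$ and $\alpha_n=1/(n+2)$.

(a) *Neither added bound can be omitted.* Let $B_1=I$ and $\kappa_1=1$, so that $F=\{0\}$. Choose either

$$(\beta_n,r_{n,1})=(1-\alpha_n,\tfrac12)\qquad\text{or}\qquad(\beta_n,r_{n,1})=(\tfrac12,\alpha_n).$$

Each choice satisfies all the printed hypotheses of [7, Theorem 3.3] and violates exactly one added bound. In both cases $y_n=(1-\alpha_n/4)x_n$, so

$$x_{n+1}-x_n=\alpha_n\Big(1-\big(\tfrac98-\tfrac{\alpha_n}4\big)x_n\Big).$$

If $x_n\to0$, then $x_{n+1}-x_n\ge\alpha_n/2$ for large $n$, which contradicts $\sum\alpha_n=\infty$. The first choice has $\alpha_n/\lambda_n=2$, so mere boundedness of this ratio would not suffice in Theorem 3.2.

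(b) *The formula $p=Qf(p)$ fails.* Let $B_1=0$ and $\beta_n=r_{n,1}=1/2$. Then $F=\mathbb R$, $Q=I$ and $x_{n+1}=x_n+\alpha_n(1-x_n)$. The limit is $p=1$, whereas $Qf(p)=4$.

## 4. Applications

The proof of Theorem 3.2 did not presuppose a sunny nonexpansive retraction onto $F$. We now deduce that one exists and give the correct formula for the limit.

We use the classical characterization of Bruck [2] and Reich [10]. In a smooth Banach space, a retraction $Q$ of a convex set $D$ onto a subset $F$ is sunny and nonexpansive if and only if

$$\langle Qu-u,j(Qu-z)\rangle\le0,\qquad u\in D,\ z\in F. \tag{9}$$

As with (4), for each $u$ at most one point $Qu\in F$ satisfies (9).

**Theorem 4.1.** *Under the hypotheses of Theorem 3.2, there is a unique sunny nonexpansive retraction $Q$ of $E$ onto $F$, and the limit $p$ satisfies*

$$p=Q\big(p-Mp+\eta f(p)\big).$$

*Proof.* For $u\in C$, apply Theorem 3.2 with $M=I$, $\eta=1/2$, $f\equiv2u$, $\beta_n=\gamma_n=0$, $\alpha_n=1/(n+1)$, $r_{n,i}=\kappa_i/c$ and $x_1=u$. The iterates stay in $C$ by convexity, and their limit $Q_0u\in F$ satisfies (9). If $u\in F$, taking $z=u$ gives $Q_0u=u$. So $Q_0$ is a sunny nonexpansive retraction of $C$ onto $F$. This proves existence when $C=E$.

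For general $C$, note that $z=J_s^{A_1}(z-sB_1z)$ for $z\in F$. Therefore

$$\|J_s^{A_1}y-z\|\le\|y-z\|+s\|B_1z\|,\qquad y\in E.$$

Let $Ry$ be the weak limit of the bounded sequence $\{J_{1/k}^{A_1}y\}$ along a fixed free ultrafilter. Then $R:E\to C$ is nonexpansive and fixes every point of $F$. Thus $S=Q_0R$ is a nonexpansive mapping of $E$ with fixed point set $F$. The operator $I-S$ is accretive, and it is m-accretive by the contraction principle. Applying the first paragraph with $C=E$ and the single pair $(I-S,0)$ produces $Q$.

Uniqueness follows from (9). Finally, for $u=p-Mp+\eta f(p)$, inequality (4) says that $p$ satisfies the condition (9) characterizing $Qu$. □
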